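# A Short Proof of the Stopping Criterion for Set-Valued Prediction in Multi-Class Classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that may answer with several classes has to decide how many to return. Mortier et al. (2019) showed that this decision can be made greedily whenever the reciprocal of the reward is convex in the size of the answer: once the best expected utility drops from one size to the next, it keeps dropping. We give a simpler proof of their theorem. We take two optimal sets whose sizes differ by two and move one class from the larger to the smaller. Their combined probability is unchanged, and the theorem follows in one line. The argument uses no auxiliary result, no ordering of the classes, and no monotonicity of the reward. We also show that, within a natural family of rewards, the convexity assumption cannot be weakened.

**Keywords:** Set-valued prediction · Expected utility maximization · Early stopping · Exchange argument

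## 1 Introduction

When several classes are plausible for an instance, a short list of them can serve the user better than a single guess. A botanist who photographs a leaf, for example, can easily check three candidate species, but not three hundred. The decision-theoretic approach to set-valued prediction expresses this trade-off through a reward that shrinks as the list grows (Del Coz et al., 2009; Zaffalon et al., 2012).

With many classes, one would like to build the list one class at a time and stop when an addition does harm. The main theorem of Mortier et al. (2019) says when this is safe. That theorem is the subject of this paper.

### 1.1 Set-based utility maximization

Let $\mathcal{Y}$ be a set of $K$ classes and fix an instance $\boldsymbol{x}$. We abbreviate $P(c\,|\,\boldsymbol{x})$ to $P(c)$, and call $P(A)=\sum_{c\in A}P(c)$ the *mass* of a set $A\subseteq\mathcal{Y}$. A non-empty prediction $A$ earns a reward $g(|A|)>0$ if it contains the true class, and nothing otherwise. Its expected utility is therefore

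$$U(A)=g(|A|)\,P(A). \tag{1}$$

A prediction is *Bayes-optimal* if it maximizes (1). For $s\in\{1,\ldots,K\}$ we write

$$U_s=\max_{|A|=s}U(A), \tag{2}$$

and we call a maximizer a *best set of size $s$*. In the notation of Mortier et al., $U_s$ is $U(\hat Y_u^{*s},P,u)$.

Common rewards are precision $g(s)=1/s$, recall $g(s)=1$, the F$_\beta$-measure $g(s)=(1+\beta^2)/(s+\beta^2)$, and the credal utility $g(s)=\delta/s-\gamma/s^2$ with $\delta>\gamma\ge 0$.

### 1.2 Contributions and outline

Our contribution is a short proof of Theorem 2 of Mortier et al. (2019). Their proof starts from the description of best sets by sorted probabilities. It rewrites each comparison of consecutive utilities as a threshold condition involving $g(s+1)/(g(s)-g(s+1))$, turns the convexity assumption into an inequality between such quotients, and then propagates the threshold condition. This takes eleven algebraic steps in three chains. We replace all of it by one exchange of a class, which gives one equality and two inequalities.

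Section 2 contains the proof and a discussion of its hypothesis. In Section 3 we deduce that early stopping is correct. Section 4 covers earlier work, including the classical ideas on which the proof draws.

## 2 Theoretical results

We first treat a general reward $g$, and then turn to the rewards used in practice.

### 2.1 General results

We begin with a well-known description of best sets (Del Coz et al., 2009; Mortier et al., 2019, Theorem 1). It is needed in Sections 2.2 and 3, but not for the main theorem.

**Theorem 1.** *Number the classes so that $P(c_1)\ge\cdots\ge P(c_K)$. Then $\{c_1,\ldots,c_s\}$ is a best set of size $s$.*

*Proof.* The $i$-th most probable member of any set of size $s$ has probability at most $P(c_i)$. Sum over $i\le s$ and multiply by $g(s)$. ∎

The harder question is how best sets of different sizes compare. Mortier et al. answer it under the following condition.

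**Definition 1.** A positive sequence $g(1),\ldots,g(K)$ is *$(1/x)$-convex* if

$$\frac{2}{g(s+1)}\le\frac{1}{g(s)}+\frac{1}{g(s+2)}\qquad\text{for } s=1,\ldots,K-2. \tag{3}$$

Positivity is implicit in their definition, which also divides by $g$. They state the next theorem for decreasing sequences with values at most one. We need neither restriction.

**Theorem 2.** *If $g$ is $(1/x)$-convex, then for every distribution $P$ and every $s\in\{1,\ldots,K-2\}$,*

$$U_s>U_{s+1}\ \Longrightarrow\ U_{s+1}>U_{s+2}. \tag{4}$$

*Proof.* Take best sets $A$ and $B$ of sizes $s$ and $s+2$. Since $B$ is larger, it contains a class outside $A$. Moving that class from $B$ to $A$ gives two sets $A'$ and $B'$ of size $s+1$ with the same combined mass as before. By (1), (2) and (3), in this order,

$$\frac{U_s}{g(s)}+\frac{U_{s+2}}{g(s+2)}\;=\;P(A')+P(B')\;\le\;\frac{2\,U_{s+1}}{g(s+1)}\;\le\;\frac{U_{s+1}}{g(s)}+\frac{U_{s+1}}{g(s+2)}. \tag{5}$$

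Comparing the two ends, $U_s>U_{s+1}$ forces $U_{s+2}<U_{s+1}$. ∎

The proof explains why the reciprocal of $g$ appears. To reach an expected utility $\lambda$, a set of size $s$ needs mass $\lambda/g(s)$. Condition (3) thus says that two sets of size $s+1$ together need no more mass than one of size $s$ and one of size $s+2$. As equalizing the sizes costs no mass, the middle size cannot be a valley.

Rearranging (5) also gives a quantitative form of the theorem:

$$U_{s+1}-U_{s+2}\;\ge\;\frac{g(s+2)}{g(s)}\,\bigl(U_s-U_{s+1}\bigr).$$

### 2.2 Considerations for specific utility functions

As Mortier et al. observe, the usual rewards satisfy (3). For precision, recall and the F$_\beta$-measure, $1/g$ is affine. For the credal utility,

$$\frac1{g(s)}=\frac{s}{\delta}+\frac{\gamma}{\delta^2}+\frac{\gamma^2}{\delta^2(\delta s-\gamma)},$$

which is convex for $s\ge1$.

They also show that decreasing concave sequences satisfy (3). One way to see this is that (3) requires $g(s+1)$ to be at least the harmonic mean of $g(s)$ and $g(s+2)$, whereas concavity requires it to be at least their arithmetic mean.

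The four rewards of Section 1.1 have two further properties: $g(s)$ is non-increasing and $s\,g(s)$ is non-decreasing. Among such rewards, Theorem 2 has a converse.

**Proposition 1.** *Let $g$ be positive and non-increasing, with $s\,g(s)$ non-decreasing. If the inequality in (3) fails at some $s$, then (4) fails at that $s$ for some distribution.*

*Proof.* Put $b=1-g(s+2)/g(s+1)$. The two monotonicity assumptions give $0\le b\le 1/(s+2)$, so that $(1-2b)/s\ge b$. Assign probability $(1-2b)/s$ to each of $s$ classes, probability $b$ to each of two further classes, and zero to the rest. By Theorem 1,

$$U_{s+1}=g(s+1)(1-b)=g(s+2)=U_{s+2}.$$

On the other hand, the failure of (3) gives

$$U_s=g(s)(1-2b)=g(s)\,g(s+2)\left(\frac{2}{g(s+1)}-\frac{1}{g(s+2)}\right)>g(s+2).$$

Hence $U_s>U_{s+1}=U_{s+2}$. ∎

## 3 Algorithmic consequences

The SVBOP algorithm of Mortier et al. reads the classes in order of decreasing probability and halts at the first strict loss of expected utility. For completeness, we derive its correctness from the two theorems.

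**Corollary 1.** *Let $g$ be $(1/x)$-convex, and number the classes as in Theorem 1. Let $t$ be the first index with $U_t>U_{t+1}$, or $t=K$ if there is none. Then $\{c_1,\ldots,c_t\}$ is Bayes-optimal.*

*Proof.* The choice of $t$ gives $U_1\le\cdots\le U_t$. If $t<K$, repeated use of Theorem 2 gives $U_t>U_{t+1}>\cdots>U_K$. So $U_t$ is the largest expected utility of any prediction, and by Theorem 1 it is attained by $\{c_1,\ldots,c_t\}$. ∎

The proofs of Theorems 1 and 2 use only that mass is additive and non-negative. The corollary therefore also holds for unnormalized scores. It likewise covers utilities $u(c,A)=g(|A|)\sum_{a\in A}r(a,c)$, where $r(a,c)\ge0$ is the reward for naming $a$ when the true class is $c$. In that case one replaces $P(a)$ by $\sum_c r(a,c)P(c)$ throughout.

## 4 Related work

The closest work is that of Mortier et al. (2019), to whom Definition 1, Theorem 2 for decreasing $g$, and Corollary 1 are due. They generalize an algorithm of Del Coz et al. (2009) for the F$_\beta$-measure. Theirs is the only earlier proof for all decreasing $(1/x)$-convex rewards that we know of. Tran et al. (2026) report unimodality in the set size for a reward-sensitive extension of the credal utility. Their result concerns one parametric family of sequences $g$, and we have not compared its proof with ours.

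Both ingredients of (5) have classical counterparts. Moving an element from a larger set to a smaller one is a standard way of showing that an optimal weight is concave in the cardinality, familiar from matroid theory and discrete convex analysis (see, e.g., Murota, 2003). The final comparison is a three-point version of the argument that a non-negative concave function divided by a positive convex function is semistrictly quasiconcave, a basic fact of fractional programming (see, e.g., Avriel et al., 1988). We invoke neither result and claim neither idea as new. What we add is the observation that together they reduce the stopping theorem to the single line (5).

A related argument appears for additive size penalties. Karlsson and Hössjer (2022, Corollary 1) subtract a convex penalty from the mass of the $s$ most probable classes, and use that the difference is concave in $s$. For the multiplicative utility (1), the sequence $U_s$ need not be concave: with precision and a point mass, $U_s=1/s$. Inequality (5) takes the place of concavity. It bounds $U_{s+1}$ from below by an average of its two neighbours, with weights proportional to $1/g(s)$ and $1/g(s+2)$.

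## 5 Conclusion

We proved the stopping criterion for set-valued prediction directly from the definition of expected utility, by moving one class between two best sets. The proof covers every $(1/x)$-convex reward, monotone or not. A natural next question is which restricted families of predictions, such as those derived from a class hierarchy, allow a similar exchange and hence a similar stopping rule.
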